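# THE EXACT STABILITY–FLEXIBILITY TRADE-OFF OF LYAPUNOV PROJECTION IN NEURAL SDES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projecting a learned drift onto a Foster–Lyapunov constraint makes the learned SDE stable. We ask when it also makes the long-time statistics correct. The noise is known, additive and isotropic, and the drift has mean-square loss $\varepsilon$ under the true invariant law. The *regret* $\rho$ of a projection is the loss it causes when applied to the true drift.

For the $d$-dimensional Ornstein–Uhlenbeck process, we prove that the minimax total variation error of the invariant law is $\varepsilon/(\varepsilon+\rho)+o(1)$. The minimum is over randomized projections onto $k$ constraints chosen independently of the learned drift, and the regime is $(\varepsilon+\rho)\log d\to0$, $k\log^4(1/\varepsilon)=o(\varepsilon d)$. At zero regret the failure is exponential: with up to $0.99d$ constraints, loss $e^{-cd}$ is compatible with error $1-e^{-cd}$.

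The optimum is attained by one explicit Lyapunov function centered near a fresh data point. This function works for all drifts of linear growth in dimension $d\ge10$, provided the true invariant law has a sixth moment. With tuned regret, its expected error is at most $3\sqrt{2\varepsilon t}+2\beta(t)$ plus an arbitrarily small term, where $\beta$ is the mixing coefficient of the *true* process. The dimension enters this bound only through $\beta$, although the length scales of the function depend on it.

## 1 INTRODUCTION

### 1.1 BACKGROUND AND CONTRIBUTIONS

A Neural SDE is fitted where the data lie, and is then run for long times and from unfamiliar states. Anonymous (2027) protects such models by projecting the drift onto a dissipativity condition. That paper proves that projection does not increase the pointwise generator error when the true drift satisfies the constraint. It describes the bias caused by stronger constraints as a stability–flexibility trade-off, and its approximation theorem covers finite horizons.

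The question behind these results is whether a small training loss and an enforced Lyapunov condition together give the right long-time behavior. If they can, one also wants to know which Lyapunov function to enforce, and at what price. We answer these questions for additive isotropic noise.

1. **Constraints that the truth satisfies are insufficient.** For the Ornstein–Uhlenbeck (OU) process in high dimension, any $(1-\tau)d$ such constraints admit a drift with exponentially small loss and an almost singular invariant law (Theorem 3.1).
2. **One explicit constraint with small regret is sufficient.** Under growth and moment bounds and for $d\ge10$, it converts training loss into accuracy of the invariant law, and of time averages from shifted initial laws (Theorem 3.2). No stability or smoothness of the learned drift is assumed.
3. **The trade-off has an exact form.** For OU, in the regime stated in the abstract, no choice of Lyapunov functions made independently of the learned drift beats $\varepsilon/(\varepsilon+\rho)$, and our construction attains this value (Theorem 3.4 and Corollary 3.5).

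The formula is a balance of two rates. Loss $\varepsilon$ lets probability leak into a spurious mode at rate $\varepsilon$. Regret $\rho$ lets a projection that does not know the location of the mode bring probability back at rate $\rho$.

### 1.2 RELATED WORK

Lyapunov projection comes from deterministic learning (Kolter & Manek, 2019; Min & Azizan, 2024). Massy et al. (2026) prove geometric ergodicity of a dissipative emulator, which is a different property from accuracy of its invariant law. Pedersen et al. (2025) stabilize rollouts with a separately trained diffusion model.

The invariant-law bounds of Rudolf & Schweizer (2018) and Zhang et al. (2021) need weighted uniform control of the model error. Mean-square error is known to suffice on finite horizons from warm or data-based starts (Lee et al., 2022; Koehler & Vuong, 2024). Cao et al. (2026) show that unconstrained Langevin dynamics can fail with exponentially small loss, and that data-based starts must use fresh samples. Theorem 3.1 shows that such failure survives Lyapunov enforcement. We know of no earlier invariant-law guarantee from mean-square loss whose constants are independent of both the dimension and the learned drift, and of no earlier sharp trade-off.

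Our construction borrows three ideas. Restarting a process is classical (Evans & Majumdar, 2011; Vial & Subramanian, 2019). A lattice of small holes acts as a killing rate (Cioranescu & Murat, 1982). Thin channels can produce nonlocal limits of diffusions (Camar-Eddine & Seppecher, 2002). We show that a single Lyapunov projection realizes restarts, and that their cost is optimal. The proofs also use Doob transforms and a density bound for perturbed OU processes of the type going back to Shigekawa (1987).

## 2 PRELIMINARIES

All equations have the form
$$dX_t=b(X_t)\,dt+\sqrt2\,dB_t,\qquad \mathcal L=\Delta+\langle b,\nabla\rangle,$$
with a Borel, locally bounded drift on $\mathbb R^d$. We use the following standard facts. Such an equation is well posed up to explosion and has at most one invariant probability law. If $\mathcal LV\le-c_1V+c_2$ for a coercive $V\ge0$ and $c_1>0$, it does not explode and has an invariant law (Meyn & Tweedie, 1993). By Girsanov's theorem, adding $w$ to a non-explosive drift changes the path law, on non-exploding paths, by the density
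$$R_t=\exp\Big(\tfrac1{\sqrt2}\int_0^t\langle w,dB\rangle-\tfrac14\int_0^t|w|^2dr\Big).\tag{1}$$
The relative entropy of the old law with respect to the new one is $\frac14\mathbb E\int_0^t|w|^2dr$.

From now on $b$ is the true drift, with invariant law $\pi$ and semigroup $P_t$. The learned drift is $\hat b$, with semigroup $\hat P_t$. We write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$ and
$$\mathrm{Loss}(\hat b)=\tfrac14\int|\hat b-b|^2d\pi,\qquad \beta(t)=\int\|P_t(x,\cdot)-\pi\|\,\pi(dx).$$
For a drift $b'$ with invariant law $\pi'$, put $\mathrm{Err}(b')=\|\pi'-\pi\|$. If there is no invariant law, put $\mathrm{Err}(b')=1$.

**Definition 2.1 (Projection layer).** A layer with $k$ constraints is given by $V_1,\dots,V_k\in C^2(\mathbb R^d)$ and Borel functions $h_1,\dots,h_k$. The polyhedra
$$\mathcal H(x)=\{\xi:\langle\xi,\nabla V_i(x)\rangle+\Delta V_i(x)\le h_i(x),\ i\le k\}$$
must be nonempty, with locally bounded distance to the origin. Let $\Pi_x$ be the Euclidean projection onto $\mathcal H(x)$. The projected drift is $\Pi\hat b(x)=\Pi_x\hat b(x)$, and its semigroup is $\tilde P_t$. The **regret** of the layer is $\mathrm{Reg}(\Pi)=\mathrm{Loss}(\Pi b)$.

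For our noise, this includes the structural projection of Anonymous (2027, equation 20) with any mask and any time-independent compensation. The regret vanishes exactly when the true drift is feasible almost everywhere. Feasibility of the true drift is the hypothesis of the no-regret theorem in that paper.

Let $Q_x$ be the orthogonal projection onto the span of the $\nabla V_i(x)$. The map $\Pi_x$ is 1-Lipschitz, and $\mathcal H(x)$ is invariant under translations by $\ker Q_x$. Hence
$$\Pi_x\xi-\xi\in\operatorname{range}Q_x,\qquad|\Pi_x\xi-\xi|\le|\Pi_x\xi'-\xi'|+|Q_x(\xi-\xi')|.\tag{2}$$

## 3 METHODS

### 3.1 CONSTRAINTS THAT THE TRUE DYNAMICS SATISFY

**Theorem 3.1 (Failure at zero regret).** *Let $b(x)=-x$ and $\tau\in(0,1)$. There are $c,C>0$, depending only on $\tau$, such that the following holds for all large $d$. Fix at most $e^{cd}$ systems, each consisting of at most $(1-\tau)d$ functions $V_i$. There is a $C$-Lipschitz drift $\hat b$ with $\mathrm{Loss}(\hat b)\le e^{-cd}$ such that every zero-regret layer built on one of these systems, with any $h_i$, satisfies*
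$$\mathrm{Loss}(\Pi\hat b)\le e^{-cd},\qquad\mathrm{Err}(\Pi\hat b)\ge1-e^{-cd}.$$

Appendix A.1 contains the proof. Since $\Pi\hat b$ satisfies the constraints everywhere, a penalty on violations cannot detect it either. Taking the two functions $V$ and $-V$ shows that even an exactly correct normal component of the drift is insufficient. The number of constraints is asymptotically optimal, because $d+1$ linear functions can force $\Pi\hat b=b$.

### 3.2 A UNIVERSAL LYAPUNOV FUNCTION

Let $d\ge10$ and $n=d-3$, and write $x=(y,z)\in\mathbb R^3\times\mathbb R^n$. Let $G$ be the periodic Green function on $\mathbb R^3$:
$$-\Delta G=\sum_{q\in\Gamma}\delta_q-1,\qquad\min G=0.$$
Here $\Gamma$ is a translate of $\mathbb Z^3$, chosen so that a ball $\{|y|\le4r_0\}$, with $r_0\le1/4$, contains no pole or critical point of $G$.

Given $\rho>0$ and $\delta\in(0,1/10)$, put $\lambda=(1-\delta)\rho$ and $\kappa=(1-2\delta)\lambda$. For small scales $\ell,\eta,s>0$, define
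$$F(y)=1+\lambda\ell^2G(y/\ell),\qquad v=(F^{-2}+\ell^2)^{1/2},\qquad\chi(r)=1-(1-r^2/s^2)_+^3,$$
$$W(x)=v(y)\chi(|z|)+\eta|x|^2,\qquad V=W+1/\delta,\qquad K=\{|x|\le2r_0\ell\}.$$
At distance $r$ from a pole, $F^{-2}=r^2/(c+rH_0)^2$ with $c>0$ and $H_0$ smooth, so $V$ is $C^2$. It is coercive and has a bounded Hessian. We have $|\nabla W|\ge2\eta|z|$ everywhere and $\nabla W=2\eta x$ on $\{z=0\}$, so the origin is its only critical point.

Draw a fresh sample $x_0\sim\pi$ and an independent $U$ uniform on $[0,\ell]^d$. Translate $V$ and $K$ by $a=x_0+U$. The **universal layer** enforces the single Foster–Lyapunov condition
$$\mathcal LV\le-\kappa\delta\,V+c_2\mathbf 1_K.\tag{3}$$
Given a growth bound $A$, we take $c_2=c_2(a)$ so large that (3) is slack on $K$ for all drifts bounded by $A(1+|x|)$. This is the structural projection of Anonymous (2027) with the admissible compensation $q=\Delta V+c_2\mathbf 1_{K^c}$.

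The function $V$ is nearly flat, with thin valleys along the poles of $F$ and along $\{z=0\}$. The projected process falls into these valleys at rate about $\lambda$, is carried to $K$, and starts afresh.

**Theorem 3.2 (Training loss controls long-time error).** *Let $d\ge10$, $A\ge1$, $\rho>0$ and $\delta\in(0,1/10)$. There are scales $\ell,\eta,s$, depending only on these parameters, with the following property. Suppose that*
$$|b(x)|,\ |\hat b(x)|\le A(1+|x|),\qquad\int|x|^6d\pi\le A,\qquad\mathrm{Loss}(\hat b)\le\varepsilon,$$
*and that $\hat b$ does not depend on $(x_0,U)$. Then the universal layer has $\mathbb E\,\mathrm{Reg}(\Pi)\le\rho$. For all $t>0$ and $\gamma\in(0,1]$,*
$$\mathbb E\,\mathrm{Err}(\Pi\hat b)\le\Theta:=(1+\gamma)\frac{\varepsilon}{\varepsilon+\rho}+\rho t+\Big(1+\frac1\gamma\Big)\Big(\sqrt{\varepsilon t/2}+\beta(t)\Big)+8\delta.$$
*Moreover, for every $T>0$, with the supremum over initial laws satisfying $\int|x|^2d\nu\le A$,*
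$$\mathbb E\sup_\nu\Big\|\frac1T\int_0^T\nu\tilde P_r\,dr-\pi\Big\|\le\Theta+\frac{3\log(1/\delta)}{\rho T}.$$

The proof occupies Appendices A.2–A.5. The true dynamics need not be reversible or satisfy any functional inequality. Taking $\gamma=1$ gives the following rate.

**Corollary 3.3.** *Under the same assumptions, for $\varepsilon,t>0$ and $\rho=\sqrt{2\varepsilon/t}$,*
$$\mathbb E\,\mathrm{Err}(\Pi\hat b)\le3\sqrt{2\varepsilon t}+2\beta(t)+8\delta.$$

For OU and small $\delta$, this is $O(\sqrt{\varepsilon\log(d/\varepsilon)})$. A constant drift error of loss $\varepsilon$ already moves the OU invariant law by order $\sqrt\varepsilon$. After projection, an arbitrary error of the same loss is thus worse by at most a logarithmic factor.

### 3.3 THE TRADE-OFF IN HIGH DIMENSIONS

The lower bound allows a random layer to know the true dynamics. Only its independence from the learned drift is used.

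**Theorem 3.4 (Lower bound for all Lyapunov functions).** *Let $b(x)=-x$, and let $d\to\infty$ with $\varepsilon\to0$, $k\ge1$ and $k\log^4(1/\varepsilon)=o(\varepsilon d)$. Put $L=\log(1/\varepsilon)$. For every random layer with $k$ constraints and $\mathbb E\,\mathrm{Reg}(\Pi)\le\rho$, there is a deterministic $(2+L^2)$-Lipschitz drift $\hat b$ with $|\hat b-b|\le L$ and $\mathrm{Loss}(\hat b)\le\varepsilon$ such that*
$$\mathbb E\,\mathrm{Err}(\Pi\hat b)\ge\frac{\varepsilon}{\varepsilon+\rho}-o(1).$$

**Corollary 3.5 (Exact trade-off).** *Assume in addition that $\rho>0$ and $(\varepsilon+\rho)\log d\to0$. Then*
$$\inf_\Pi\ \sup_{\hat b}\ \mathbb E\,\mathrm{Err}(\Pi\hat b)=\frac{\varepsilon}{\varepsilon+\rho}+o(1).$$
*The infimum is over random layers with at most $k$ constraints and mean regret at most $\rho$. The supremum is over drifts with $\mathrm{Loss}(\hat b)\le\varepsilon$ and $|\hat b-b|\le d$. One constraint attains this value.*

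Appendices A.6 and A.7 prove these statements.

## 4 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

In the regime of Corollary 3.5, a projection guarantees the long-time statistics exactly when it is allowed a regret much larger than the training loss. The choice of Lyapunov function needs no structural knowledge of the system.

The results have four limitations. First, the noise is known, additive and nondegenerate, so integrated models and learned diffusion coefficients are not covered. Second, the universal layer is stiff and produces rare, fast excursions, and we do not analyze its discretization. When jumps are acceptable, Lemma A.5 gives the same invariant-law bound for explicit restarts. Third, the exact constant is proved for OU in the stated regime. Finally, Theorem 3.4 does not cover Lyapunov functions fitted to the learned drift, and Theorem 3.1 covers them only when they are selected from a prescribed family.

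## A METHOD APPENDIX

Throughout, $\varphi$ is the standard normal density on $\mathbb R$. Hats and tildes on $\mathbb P$ and $\mathbb E$ refer to the learned and projected processes.

### A.1 PROOF OF THEOREM 3.1

**The learned drift.** Put $\alpha=\tau/2$. For a unit vector $\theta$, let $D_\theta=\{x:|Q_x\theta|^2>1-\alpha\}$. If $\theta$ is uniform, then $\mathbb E|Q_x\theta|^2\le1-2\alpha$. Concentration on the sphere gives $\mathbb P(x\in D_\theta)\le e^{-c_0d}$ for some $c_0=c_0(\tau)>0$. For $c<c_0/2$, Markov's inequality and a union bound provide one $\theta$ with $\pi(D_\theta)\le e^{-c_0d/2}$ for all the given systems.

Set $L^2=c_0d/8$ and $s_1=\alpha L/4$. Let $u$ equal $0$ below $s_1/2$, equal $L$ above $s_1$, and be linear in between. Define $\hat b(x)=-x+u(\langle\theta,x\rangle)\theta$. Its Lipschitz constant is at most $1+8/\alpha$, and its loss is at most $L^2e^{-s_1^2/8}$.

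Zero regret and (2) give, almost everywhere, $\Pi\hat b=-x+e(x)$ with
$$|e|\le u,\qquad\langle e,\theta\rangle\ge u\,(1-|Q_x\theta|^2)\ge0.\tag{4}$$
In particular, $\mathrm{Loss}(\Pi\hat b)\le\mathrm{Loss}(\hat b)$, and an invariant law $\mu$ exists.

**The set $D_\theta$ has small mass.** For the stationary solution on $(-\infty,0]$, a change of variables gives
$$X_0=\int_{-\infty}^0\exp(t)\big(e(X_t)\,dt+\sqrt2\,dB_t\big)=\int_{-\infty}^0\exp(t)\big(\tilde e_t\,dt+\sqrt2\,dB_t\big),$$
where $\tilde e_t=2\exp(t)\,e(X_{2t})$. This process is adapted, since $2t\le t$, and $\int|\tilde e_t|^2dt\le2L^2$. Girsanov's theorem and Cauchy–Schwarz yield $\mu(E)\le e^{L^2/2}\pi(E)^{1/2}$ for every Borel set $E$. Hence $\mu(D_\theta)\le e^{-3L^2/2}$.

**The marginal along $\theta$.** Let $q=f\varphi$ be the density of $S=\langle\theta,X\rangle$ under $\mu$, and let $\bar e(s)=\mathbb E_\mu[\langle e,\theta\rangle\mid S=s]$. By stationarity, $q'-(-s+\bar e)q$ is constant. The constant is zero because $q$ and $(-s+\bar e)q$ are integrable. Thus $f'=\bar ef\ge0$.

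Let $q_D$ be the density of $S$ under the restriction of $\mu$ to $D_\theta$. By (4), $f'\ge\alpha Lf-\alpha Lq_D/\varphi$ on $[s_1,\infty)$. For $s\in[s_1,L]$, this gives
$$f(s)\ge e^{\alpha L(s-s_1)}\big(f(s_1)-L\mu(D_\theta)/\varphi(L)\big).$$
We have $e^{\alpha L(s-s_1)}\varphi(s)=e^{\alpha^2L^2/4}\varphi(s-\alpha L)$. Integrating over $[\alpha L,\alpha L+1]$ therefore gives
$$\mu(S\le s_1)\le f(s_1)\le3e^{-\alpha^2L^2/4}+\sqrt{2\pi}\,Le^{-L^2}.$$
On the other hand, $\pi(S>s_1)\le e^{-s_1^2/2}$. Decreasing $c$ completes the proof. ∎

### A.2 THE CORRECTION MADE BY THE UNIVERSAL LAYER

In Appendices A.2–A.5, $o(1)$ refers to the iterated limit $s\downarrow0$, then $\eta\downarrow0$, then $\ell\downarrow0$. The parameters $d,A,\rho,\delta$, and the parameters $D,N$ introduced below, are fixed. Constants may depend on them. All estimates are uniform over drifts bounded by $A(1+|x|)$.

Write $\bar x=x-a=(y,z)$ for centered coordinates. Under $U$, the variables $y$ and $z$ are independent, and $y/\ell$ is uniform modulo $\mathbb Z^3$. Let $p=\operatorname{dist}(y/\ell,\Gamma)$. We have $G\le C/p$ and $|\nabla G|\le C/p^2$, with matching lower bounds for small $p$. Also $\nabla G\ne0$ almost everywhere, by analyticity.

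Off the poles, $\Delta F=\lambda$ and $\Delta\log F=\lambda/F-|\nabla\log F|^2$. Integrate this identity over a period cell. The flux through a small sphere around the pole tends to zero. Together with the bounds on $G$, this gives
$$\mathbb E_U|\nabla\log F|^2\le\lambda,\qquad\mathbb E_U|\nabla F|+\mathbb E_U(F-1)\le C\ell.\tag{5}$$
Put $w(x,\xi)=\Pi_x\xi-\xi$ and $w^*=(2\nabla\log F(y),0)$.

**Lemma A.1.** *Uniformly in $x$ and $x_0$,*
$$\mathbb E_U\sup_{|\xi|\le A(1+|x|)}|w(x,\xi)-w^*|^2\le o(1)\,(1+|x|+|x_0|)^6.$$

*Proof.* Off $K$, condition (3) reads $\mathcal LW\le-\kappa(1+\delta W)$.

*Step 1: the function $v$ alone.* Let $w^0$ be the correction obtained with $v$ in place of $W$. Put
$$j=F^{-2}(1+\ell^2F^2)^{-1/2},\qquad\vartheta=\frac{\ell^2F^2}{1+\ell^2F^2}.$$
Then $\nabla v=-j\nabla F$, and the residual of the constraint is
$$\mathrm{res}(\xi)=j\big[(2+\vartheta)|\nabla F|^2/F-\lambda-\langle\xi,\nabla F\rangle\big]+\kappa(1+\delta v).$$
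The correction $w^0$ points along $\nabla F$ and has length $[\mathrm{res}(\xi)]_+/(j|\nabla F|)$.

Let $H=\{p\le\ell^{2/5}\}$. Off $H$, we have $F=1+o(1)$ and $|\nabla F|\le C\ell^{1/5}$. Since $\kappa(1+\delta)<(1-\delta)\lambda$, for small $\ell$ we get
$$\mathrm{res}(0)\le-\delta\lambda,\qquad\mathrm{res}(\xi)\le-\delta\lambda+C\ell^{1/5}|\xi|\qquad\text{off }H.\tag{6}$$
There, $|w^0|\le|\xi|\mathbf 1_{\{|\xi|>\ell^{-1/10}\}}$ and $|w^*|\le C\ell^{1/5}$.

On $H$, we have $F\asymp(p+\ell^2)/p$ and $|\nabla F|\asymp\ell/p^2$, and
$$|w^0-w^*|\le|\xi|+\vartheta|\nabla\log F|+CF^3/|\nabla F|.$$
The first term contributes $o(1)|\xi|^2$ to the mean square, because $H$ has probability $O(\ell^{6/5})$. With $p=\ell^2u$, the second contributes at most
$$C\int_0^\infty\min\{1,C\ell^2(1+1/u)^2\}^2(1+u)^{-2}du=o(1).$$
The third contributes at most $C\ell^{-2}\int_0^{\ell^{2/5}}(p+\ell^2)^6dp\le C\ell^{4/5}$. Thus the lemma holds for $w^0$.

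*Step 2: the region $|z|>s$ outside $K$.* Here $w$ is the correction $w^\eta$ associated with $v+\eta|\bar x|^2$. Fix $\ell$. As $\eta\to0$, we have $w^\eta\to w^0$ for almost every $\bar x$, uniformly for bounded $\xi$.

The gradient $g$ of $v+\eta|\bar x|^2$ satisfies $|g|\ge2\eta|z|$ and $|\nabla v|\le|g|(1+|y|/|z|)$. Consequently,
$$|w^\eta|\le|\xi|+C\,\big(1+|w^0(y,0)|\big)\,\frac{1+|\bar x|^2}{|z|}.$$
This majorant is locally square integrable in $\bar x$. Its mean square under $U$ is at most $C_\ell(1+|x|+|x_0|)^4$. The density of $\bar x$ is at most $\ell^{-d}$, so dominated convergence handles bounded sets of $(x,x_0)$ uniformly. The two extra powers in the statement handle the remaining pairs.

*Step 3: the remaining regions.* On $K$, we have $w=0$ and $|w^*|\le C\ell^{1/5}$. On $\{|z|\le s\}$ outside $K$,
$$|w|\le|\xi|+C_\ell\,s^{-2}(1+|\bar x|^2)/(\eta|z|).$$
Since $\mathbb E_U[|z|^{-2};|z|\le s]\le C_\ell s^{n-2}$ and $n\ge7$, this contribution vanishes as $s\to0$. So does the contribution of $w^*$, by (5) and the independence of $y$ and $z$. ∎

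Fix $D<\infty$ and put $T_0=\log(1/\delta)/\lambda$. Let $R_t$ be the density of the projected path law with respect to the learned one.

**Lemma A.2.** *Uniformly in $|x_0|\le D$ and $t\le T_0$, we have $\mathbb E_U\hat{\mathbb E}_{x_0}|\log R_t+\lambda t|=o(1)$.*

*Proof.* The learned path is independent of $U$ and has bounded sixth moments on $[0,T_0]$. By Lemma A.1, (5) and the Itô isometry, replacing $w$ by $w^*$ in (1) changes $\log R_t$ by $o(1)$ in $L^1$. The path almost surely avoids the poles, which have codimension three. Itô's formula shows that the resulting expression is
$$\log F(X_t)-\log F(X_0)-\int_0^t\Big(\frac\lambda F+\langle\hat b,\nabla\log F\rangle\Big)(X_r)\,dr,$$
with $F$ evaluated in centered coordinates. By (5), this is $-\lambda t+o(1)$ in $L^1$. ∎

### A.3 RELEASE FROM THE BALL $K$

Put $h=N\ell^2$. Let $\sigma$ be the minimum of $h$ and the exit time from the unit ball around $a$.

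**Lemma A.3.** *Uniformly in $|x_0|\le D$, in $U$ and in $x\in K$,*
$$\tilde{\mathbb P}_x(\sigma<h)=o(1),\qquad\|\tilde P_h(x,\cdot)-\mathcal N(x_0,2hI)\|\le C_dN^{-1/2}+o(1).$$

*Proof. Step 1: leaving the valley $\{z=0\}$.* In this step, constants may depend on $\ell$ and $\eta$, but not on $s$. Put $r=|z|$ and $O=\{|y|<4r_0\ell,\ r<s^{2/3}\}$. On $O$, we have $1/2\le v\le2$, and $|\nabla v|$ is bounded above and below. On $O\setminus K$, we have $|y|\ge r_0\ell$.

We claim that $|\nabla W|\ge m>0$ on $O\setminus K$, with $m$ independent of $s$. The $y$-gradient $\chi\nabla v+2\eta y$ is bounded below when $\chi\ge1/2$, since $\eta$ is small. It is also bounded below when $\chi$ is less than a suitable constant. Between these ranges, $\partial_rW\ge v\chi'\ge c/s$. This proves the claim.

The residual of (3) is $v\Delta\chi+O(1)+\langle\hat b,\nabla W\rangle$. Therefore the projected drift on $O$ is $-\Lambda\nabla W+O(1)$, where $\Lambda=0$ on $K$ and otherwise
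$$0\le\Lambda\le v[\Delta\chi]_+/|\nabla W|^2,\qquad|\nabla W|\ge\max(m,v\chi').$$
For $u=r/s\le1$, direct computation gives $\Delta\chi=6s^{-2}(1-u^2)(n-(n+4)u^2)$. Where this is positive, $\chi\le3r^2/s^2$ and $\chi'\ge cr/s^2$. It follows that $\Lambda\chi\le C$ and $\Lambda r\le C$.

The $y$-drift is thus $-2\eta\Lambda y+O(1)$, so $|y|^2$ has drift at most $C$. Next,
$$\Lambda v\chi'\le\frac{n-1}r+\frac{[\chi'']_+}{\max(m/2,\chi')}.$$
Hence the Itô drift of $r$ is at least $-\psi(r)$, where $\psi=C+[\chi'']_+/\max(m/2,\chi')$.

The function $\chi'$ increases from $0$ to at most $6/s$ and then decreases. This gives $\int_0^{s^{2/3}}\psi\le\log(C/s)$. Solve $\Phi''-\psi\Phi'=1$ with $\Phi(0)=\Phi'(0)=0$. Then $\Phi'\ge0$, the function $\Phi(|z|)$ is $C^2$, and its drift in $O$ is at least $1$. By Dynkin's formula, the mean exit time from $O$ is at most
$$\Phi(s^{2/3})\le Cs^{4/3}/s=Cs^{1/3}.$$
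The drift of $|y|^2$ is bounded above and its diffusion coefficient is bounded. So the exit is through $|y|=4r_0\ell$ with probability tending to zero as $s\to0$.

*Step 2: free motion.* With probability $1-o(1)$, at a time $o(h)$, the process is therefore at a point $x'$ with $|y|\le4r_0\ell$ and $s^{2/3}\le|z|\le2r_0\ell$. The time is zero if the starting point already has this property.

By (6), for small $\eta$ the correction vanishes in the unit ball outside $H\cup\{|z|\le s\}$. Until it leaves that region, and for at most time $h$, the process is within $C\sqrt h$ in total variation of $x'+\sqrt2B$. This Brownian motion leaves the unit ball by time $h$ with probability $o(1)$. It hits $\{|z|\le s\}$ with probability at most $s^{(n-2)/3}$. It hits $H$ by time $h$ with probability $o(1)$, because after rescaling by $\ell$ the horizon is $N$ and $H$ shrinks to the polar set $\Gamma$.

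Finally, $|x'-x_0|\le C_d\ell$ and $h=N\ell^2$. Comparing the two Gaussian laws proves the lemma. ∎

### A.4 PROJECTION ACTS AS RESTARTING

Let $m_{x_0}=\lambda\int_0^\infty e^{-\lambda t}\hat P_t(x_0,\cdot)\,dt$. This is the stationary law of the learned process restarted at $x_0$ at rate $\lambda$.

**Proposition A.4.** *For sufficiently small $\ell$, then $\eta$, then $s$, the following holds for all $|x_0|\le D$. There is a random variable $\zeta=\zeta(U)\ge0$ with $\mathbb E_U\zeta\le5\delta$ such that, for all $x$ and $T$,*
$$\Big\|\frac1T\int_0^T\tilde P_t(x,\cdot)\,dt-m_{x_0}\Big\|\le\zeta+\frac{W(x-a)/\kappa+T_0}T.$$

*Proof.* Off $K$ we have $\mathcal LW\le-\kappa$, so the mean hitting time of $K$ is at most $W/\kappa$. Starting from the first visit to $K$, divide the path into cycles. Each cycle runs until $\sigma$, and then until the next visit to $K$. By path continuity, the cycles do not accumulate. The conditional mean length of a cycle is at most
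$$h+(1+\ell+\eta)/\kappa\le\bar L:=(1+3\delta)/\lambda.$$

Fix a Borel set $E$. In its first $T_0$ time units, a cycle started at $x\in K$ spends an expected time in $E$ of at least
$$\int_h^{T_0}\tilde{\mathbb P}_x\big(\sigma=h,\ X\text{ avoids }K\text{ on }[h,t],\ X_t\in E\big)\,dt.$$
We simplify the integrand in three steps. Each error is bounded independently of $x$ and $E$.

1. Remove the event $\{\sigma=h\}$ and replace $x$ by $x_0$. By Lemma A.2 and Girsanov's theorem, $\tilde P_h(x_0,\cdot)$ is within $o(1)$ of $\mathcal N(x_0,2hI)$ in $U$-mean. Lemma A.3 and the Markov property bound the mean error by $C_dN^{-1/2}+o(1)$.
2. Replace $\tilde{\mathbb P}_{x_0}$ by $e^{-\lambda t}\hat{\mathbb P}_{x_0}$. The error is at most $\hat{\mathbb E}_{x_0}(e^{-\lambda t}-R_t)_+$, whose mean is $o(1)$ by Lemma A.2.
3. Remove the avoidance event. The probability that Brownian motion comes within $C_d\ell$ of its start after time $N\ell^2$ is independent of $\ell$ and tends to zero as $N\to\infty$. The learned law on $[0,T_0]$ has bounded relative entropy with respect to Wiener measure. Its return probability therefore also tends to zero, uniformly in $\ell$.

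Choose $N$ large, and then the scales small. Since $e^{-\lambda T_0}=\delta$, the expected occupation is at least
$$\alpha_E:=[m_{x_0}(E)-\delta-\zeta']_+/\lambda,$$
where $\zeta'\ge0$ does not depend on $E$ and $\mathbb E_U\zeta'\le\delta$.

Let $J$ count the cycles that begin before $T$. Conditioning at the start of each cycle gives
$$T\le W(x-a)/\kappa+\bar L\,\tilde{\mathbb E}_xJ,\qquad\alpha_E\,\tilde{\mathbb E}_xJ\le T_0+\int_0^T\tilde P_t(x,E)\,dt.$$
We have $1\ge\alpha_E/\bar L\ge m_{x_0}(E)-4\delta-\zeta'$. Eliminating $\tilde{\mathbb E}_xJ$ and taking the supremum over $E$ proves the claim with $\zeta=4\delta+\zeta'$. ∎

### A.5 PROOF OF THEOREM 3.2

**Lemma A.5.** *If $\mathrm{Loss}(\hat b)\le\varepsilon$, then for $t>0$ and $\gamma\in(0,1]$,*
$$\int\|m_{x_0}-\pi\|\,\pi(dx_0)\le(1+\gamma)\frac\varepsilon{\varepsilon+\lambda}+\lambda t+\Big(1+\frac1\gamma\Big)\Big(\sqrt{\varepsilon t/2}+\beta(t)\Big).$$

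*Proof.* Put $M=1+1/\gamma$ and $\Psi(x)=\|\hat P_t(x,\cdot)-\pi\|$. Pinsker's inequality gives $\int\Psi\,d\pi\le\sqrt{\varepsilon t/2}+\beta(t)$.

For $T\ge0$, let $R$ be the density of the learned path law with respect to the true one on $[0,T]$. Expectations in this proof refer to the true process. Put $Z=\min(R,M)$ and $m=\mathbb E_\pi Z\le1$. Since $\log R\le\log Z+(R-Z)/M$, Jensen's inequality gives
$$-\varepsilon T\le\mathbb E_\pi\log R\le\log m+(1-m)/M\le(1-1/M)\log m.$$
Thus $m\ge e^{-(1+\gamma)\varepsilon T}$. For every $x$ and $E$,
$$\hat P_{T+t}(x,E)\ge\mathbb E_x[Z\,\hat P_t(X_T,E)]\ge\pi(E)\,\mathbb E_xZ-M\,\mathbb E_x\Psi(X_T).$$
By stationarity,
$$\int\|\hat P_{T+t}(x,\cdot)-\pi\|\,\pi(dx)\le1-e^{-(1+\gamma)\varepsilon T}+M\int\Psi\,d\pi.$$
Now average over an exponential time of rate $\lambda$. It is less than $t$ with probability at most $\lambda t$, and otherwise its excess over $t$ is again exponential. ∎

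*Proof of Theorem 3.2.* Lemma A.1, (5) and the moment bound give $\mathbb E\,\mathrm{Reg}(\Pi)\le(\sqrt\lambda+o(1))^2\le\rho$.

Choose $D$ with $A/D^6\le\delta$, so that $\pi(|x_0|>D)\le\delta$. Choose the scales as in Proposition A.4. Take $\eta$ small enough that $\int W(x-a)\,\nu(dx)\le3$ for $|x_0|\le D$ and every admissible $\nu$. We have
$$\frac\varepsilon{\varepsilon+\lambda}\le\frac\varepsilon{\varepsilon+\rho}+\delta,\qquad\frac3\kappa+T_0\le\frac{3\log(1/\delta)}\rho.$$
Proposition A.4 and Lemma A.5 now give the bound on time averages.

An invariant law exists by (3). Integrate the bound of Proposition A.4, capped at $1$, against that law, and let $T\to\infty$. The invariant law is then within $\zeta$ of $m_{x_0}$, which gives the bound on $\mathrm{Err}$. ∎

### A.6 PROOF OF THEOREM 3.4

Here $o(1)$ refers to $d\to\infty$. Passing to subsequences, we may assume $\rho=O(\varepsilon)$, since the claim is trivial when $\rho/\varepsilon\to\infty$. For large $d$, we have $d\ge1/\varepsilon=e^L$. For measures, $\mu\ge\nu-e$ will mean $\mu(E)\ge\nu(E)-e$ for all Borel sets $E$.

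**Step 1: a drift that leaks at rate $\varepsilon$.** Define
$$f(s)=\int_0^\infty\omega^{\varepsilon-1}e^{\omega s-\omega^2/2}d\omega,\qquad g=f'/f,\qquad u=\min(2g,L).$$
Integration by parts gives $f''-sf'=\varepsilon f$, hence $g'=\varepsilon+sg-g^2$. Gaussian integration by parts then gives $\int g^2\varphi=\varepsilon$.

The value $g(s)$ is the mean, and $g'(s)$ the variance, of the density proportional to $\omega^{\varepsilon-1}e^{-(\omega-s)^2/2}$. For $s\in[L/8,L]$, its unnormalized mass on $(0,1]$ is at most $e^{L-(s-1)^2/2}$. Its mass on $[s-1,s+1]$ is at least $c/L$, and it has Gaussian tails on $[1,\infty)$. So $g(s)=(1+o(1))s$ uniformly on that interval. It follows that:

- $u=2g$ below $0.4L$, and $u=L$ above $0.6L$;
- $u(s)-s\ge L/10$ on $[L/8,0.9L]$;
- $0\le u'\le2\varepsilon+L^2$.

Let $\theta$ be a uniform unit vector, independent of the layer. Put $\hat b(x)=-x+u(\langle\theta,x\rangle)\theta$. This drift satisfies the required loss, size and Lipschitz bounds. It suffices to prove the error bound on average over $\theta$.

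Under $\hat b$, the coordinate $S_t=\langle\theta,X_t\rangle$ is autonomous, and the orthogonal part is an independent OU process. Fix $\alpha\in(0,1)$, and put $T=\alpha/\varepsilon$ and $p=1-e^{-\alpha}$. We claim that, if $S_0\sim\mathcal N(0,1)$,
$$\operatorname{Law}(S_T)\ge p\,\mathcal N(L,1)-o(1).\tag{7}$$

Until it reaches $L/4$, the process $S$ has drift $-s+2g$. The diffusion with this drift has density $e^{-\varepsilon t}f(S_t)/f(S_0)$ with respect to OU, and
$$e^{-\varepsilon t}f(S_t)=\int_0^\infty\omega^{\varepsilon-1}\exp\big(\omega e^tS_t-\omega^2e^{2t}/2\big)\,d\omega.$$
Each exponential is a martingale for OU, and tilting by it shifts the path by $\omega(e^t-e^{-t})$. This diffusion is therefore an OU path plus that shift. Given $S_0$, the coefficient $\omega$ has density proportional to $\omega^{\varepsilon-1}e^{\omega S_0-\omega^2/2}$.

Since $\varepsilon f\to1$ locally uniformly, $\mathbb P(\omega>e^{-\alpha'/\varepsilon})\to1-e^{-\alpha'}$. For $\alpha'<\alpha''<\alpha$, the level $L/4$ is thus reached before time $\alpha''/\varepsilon$ with probability at least $1-e^{-\alpha'}-o(1)$.

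From $L/4$, the drift of at least $L/10$ carries $S$ to $0.9L$ within time $7$, with probability $1-o(1)$. After that, $S$ agrees with an OU process centered at $L$ for as long as it stays above $0.6L$. OU fluctuations over a time $O(e^L)$ are $O(\sqrt L)$, so with probability $1-o(1)$ it stays there and mixes before time $T$. Letting $\alpha'\uparrow\alpha$ proves (7).

**Step 2: the size of the correction.** Put $w=\Pi\hat b-\hat b$ and
$$\mathcal G=\big\{x:|\langle\theta,x\rangle|\le2L,\ \big||x|^2-d\big|\le d/L^3\big\}.$$
Started from $\pi$, the learned process stays in $\mathcal G$ for a time $O(1/\varepsilon)$ with probability $1-o(1)$. Indeed, $S$ lies between an OU path and that path plus $L$. The norm of the orthogonal part fluctuates by $O(\sqrt L)$, which is much less than $\sqrt d/L^3$.

Fix $|s|\le2L$ and let $X=s\theta+\xi$, with $\xi$ standard Gaussian in $\theta^\perp$. We claim that, uniformly in $s$,
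$$\tfrac14\mathbb E\big[|w(X)|^2\mathbf 1_{\mathcal G}\big]\le\rho+o(\varepsilon),\qquad\mathbb E\big[\langle w(X),\theta\rangle^2\mathbf 1_{\mathcal G}\big]=o(\varepsilon).\tag{8}$$
The expectation includes $\theta$ and the layer.

The law of $X$ is rotation invariant. By Bayes' formula, its density with respect to $\pi$ is
$$\frac{c_d}{|x|\,\varphi(s)}\Big(1-\frac{s^2}{|x|^2}\Big)^{(d-3)/2},\qquad c_d\sim\sqrt{d/2\pi}.$$
On the shell in the definition of $\mathcal G$, this is at most $1+o(1)$. Given $X=x$, the vector $\theta$ is uniform subject to $\langle\theta,x\rangle=s$. On that shell, therefore,
$$\mathbb E\big[|Q_x\theta|^2\mid X=x,\Pi\big]\le\frac{s^2}{|x|^2}+\frac k{d-1}=o(\varepsilon/L^2).$$
By (2), $|w|\le|\Pi b-b|+L|Q_x\theta|$ and $|\langle w,\theta\rangle|\le|w|\,|Q_x\theta|$. These bounds prove (8).

**Step 3: the spurious mode persists.** Put $\pi_\theta=\mathcal N(L\theta,I)$ and $D_+=\{\langle\theta,x\rangle>0.6L\}$. Define
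$$\rho_*=\tfrac14\int|w|^2\mathbf 1_{\mathcal G}\,d\pi_\theta.$$
By (8), $\mathbb E\rho_*\le\rho+o(\varepsilon)$.

Compare the stationary OU law with drift $-x+L\theta$ to the law obtained by adding $w\mathbf 1_{\mathcal G}$ to its drift. Their relative entropy on $[0,t]$ is $\rho_*t$. For $t=O(1/\varepsilon)$, the first law stays in $\mathcal G\cap D_+$ with probability $1-o(1)$. On that event, the second law agrees with the projected one. The data-processing inequality gives
$$\tilde{\mathbb P}_{\pi_\theta}(X_r\in D_+\text{ for all }r\le t)\ge e^{-\rho_*t}-o(1),\tag{9}$$
uniformly in $\rho_*$.

**Step 4: the layer does not stop the leak.** We show that
$$\pi\tilde P_T\ge p\,\pi_\theta-e_1,\qquad\mathbb Ee_1\le C\alpha^{3/2}+o(1).\tag{10}$$
By (7), there is a function $Z\in[0,1]$ of $S_T$, with $\mathbb EZ\le\alpha$, such that the learned law of $X_T$ weighted by $Z$ is within $o(1)$ of $p\pi_\theta$. Let $R$ be the density (1) on $[0,T]$ for adding $w\mathbf 1_{\mathcal G}$ to $\hat b$. Since the learned path stays in $\mathcal G$ with probability $1-o(1)$, we may take $e_1=\hat{\mathbb E}_\pi[Z(1-R)_+]+o(1)$.

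Split the stochastic integral in $\log R$ along $\theta$ and $\theta^\perp$:
$$\log R=M^\parallel+M^\perp-I,\qquad I=\tfrac14\int_0^T|w|^2\mathbf 1_{\mathcal G}\,dt.$$
Conditionally on the whole path of $S$, the orthogonal part is still a stationary OU process, and $M^\perp$ is still a martingale. Hence (8) gives $\mathbb E[I\mid S]\le C\alpha$ and $\mathbb E[|M^\perp|\mid S]\le C\sqrt\alpha$. Its second estimate gives $\mathbb E(M^\parallel)^2=o(1)$. Since $(1-R)_+\le|\log R|$, we obtain (10).

**Step 5: balance at stationarity.** Suppose the projected process has an invariant law $\mu$. Otherwise its error is $1$, and the lower bound below holds trivially. Put $m=1-\|\mu-\pi\|$ and write $\mu\wedge\pi=\phi\pi$, so that $0\le\phi\le1$ and $\int\phi\,d\pi=m$.

We have $\mathrm{Loss}(\Pi\hat b)\le2\varepsilon+2\mathrm{Reg}(\Pi)$ and $L\varepsilon\to0$. By Pinsker's inequality, the projected and true laws from $\pi$ are within $o(1)$ on $[0,L]$, in mean. The OU spectral gap gives $\|P_L\phi-m\|_{L^2(\pi)}\le e^{-L}$. Therefore
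$$\mu=\mu\tilde P_L\ge(\phi\pi)\tilde P_L\ge m\pi-e_2,\qquad\mathbb Ee_2=o(1).$$

Fix an integer $J$, and put $\Lambda=J\alpha$ and $r=\rho_*/\varepsilon$. Decompose according to the last multiple of $T$ at which the stationary process was outside $D_+$. Using $\pi(D_+)=o(1)$, (9) and (10), we get
$$\begin{aligned}\mu(D_+)&\ge\sum_{j=1}^J\tilde{\mathbb P}_\mu\big(X_0\notin D_+,\ X_T,\dots,X_{jT}\in D_+\big)\\&\ge mp\sum_{j=0}^{J-1}e^{-rj\alpha}-J(e_1+e_2)-o(1).\end{aligned}$$
Next, $p\ge\alpha(1-\alpha)$ and
$$\alpha\sum_{j<J}e^{-rj\alpha}\ge\int_0^\Lambda e^{-rt}dt\ge\frac1{r+1/\Lambda}.$$
Since $1-m\ge\mu(D_+)-o(1)$, it follows that
$$1-m\ge\frac m{r+1/\Lambda}-e_3,\qquad e_3\ge0,\quad\mathbb Ee_3\le C\Lambda\sqrt\alpha+o(1).$$
Solving gives $1-m\ge(1+r+1/\Lambda)^{-1}-e_3$. This function of $r$ is convex and decreasing, and $\mathbb Er\le\rho/\varepsilon+o(1)$. By Jensen's inequality,
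$$\mathbb E\,\mathrm{Err}(\Pi\hat b)\ge\frac1{1+\rho/\varepsilon+1/\Lambda}-C\Lambda\sqrt\alpha-o(1).$$
Take $\alpha=\Lambda/J$. Let $d\to\infty$, then $J\to\infty$, then $\Lambda\to\infty$. ∎

### A.7 PROOF OF COROLLARY 3.5

The lower bound is Theorem 3.4, since $L\le d$ for large $d$.

For the upper bound, apply Theorem 3.2 with $A=15d^3$ and $t=\log d$. The mutual information between the endpoints of a stationary OU path of length $t$ is $-\frac d2\log(1-e^{-2t})$. Pinsker's inequality therefore gives $\beta(\log d)=O(d^{-1/2})$. By assumption, $\rho t$ and $\varepsilon t$ tend to zero. Letting $\delta\to0$, and $\gamma\to0$ slowly enough, gives $\Theta=\varepsilon/(\varepsilon+\rho)+o(1)$ uniformly over the admissible drifts. ∎
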